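# Bounding the Rank of Adjacency Tensors by Selecting One Edge per Component

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of an adjacency tensor determines how many latent components a factorization needs to represent multi-relational data exactly. Nickel, Jiang, and Tresp bounded this rank from above by diclique partition numbers and from below by numbers of nontrivial strongly connected components. Their proof uses the Frobenius normal form, the Perron-Frobenius theorem, and the singular value decomposition. We give a short proof of the full theorem that needs none of these tools. Its main step is that one edge from each nontrivial component selects a triangular submatrix with nonzero diagonal. The same step extends the lower bound to edge weights of arbitrary sign, where the spectral argument fails.

## 1 Introduction

Factorization methods for relational learning store a set of relations as a third-order tensor and explain its entries through latent components. Their cost grows quickly with the number of components, so it is useful to know which properties of the data force a high rank. Nickel et al. [6, Theorem 1] addressed this question with an upper and a lower bound in terms of the underlying digraphs. Their proof, the only published one known to us, first treats a single relation. For the lower bound, it brings the adjacency matrix into Frobenius normal form, obtains a nonzero eigenvalue of each irreducible block from the Perron-Frobenius theorem, and compares the number of nonzero eigenvalues with the rank. For the upper bound, it cites results on non-negative integer rank. A further lemma carries both bounds over to tensors, using singular value decompositions of the slices.

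We replace the spectral argument by a standard device from the study of zero-nonzero patterns: a triangular submatrix with nonzero diagonal certifies a lower bound on rank. Such submatrices were studied by Hershkowitz and Schneider [4] and define the triangle number of Barioli et al. [2]. They correspond to the uniquely restricted matchings of Golumbic et al. [3], as reviewed in [7]. The acyclic subgraph bound in index coding [1] is closely related. The correspondence between dicliques and binary rank-one matrices is also classical [5], and it underlies the upper bound in [6] as well as ours. The contribution of this paper is the observation that any choice of one edge per nontrivial component gives a triangular certificate, and the short proof that results.

The remainder of this section fixes notation. Section 2 states the theorem, proves it without appeal to any of the works above, and compares the proof with the original one. Section 3 concludes.

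**Preliminaries** A digraph $\Gamma=(\mathcal V,\mathcal E)$ has vertices $\mathcal V=\{1,\dots,N\}$ and edges $\mathcal E\subseteq\mathcal V\times\mathcal V$, with loops permitted. We write $u\rightsquigarrow w$ for an edge. We say that $u$ *reaches* $w$ if there is a directed path, possibly of length zero, from $u$ to $w$. For $Y\in\mathbb R^{N\times N}$, the digraph $\Gamma(Y)$ has an edge $u\rightsquigarrow w$ exactly when $y_{uw}\neq0$.

**Definition 1.** *The strongly connected components of $\Gamma$ are the subgraphs induced by the classes of vertices that reach each other. A component is nontrivial if it contains an edge, and $\mathrm{scc}_+(\Gamma)$ counts the nontrivial components.*

**Definition 2.** *A diclique is an edge set $S\times S'$ with $S,S'\subseteq\mathcal V$ nonempty and disjoint. The diclique partition number $\mathrm{dp}(\Gamma)$ is the smallest size of a partition of $\mathcal E$ into dicliques, or $\infty$ if there is no such partition.*

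The conventions for loops do not affect the result. Counting a single vertex with a loop as trivial can only decrease $\mathrm{scc}_+$. Moreover, we never use that $S$ and $S'$ are disjoint, so the proof also covers the variant of $\mathrm{dp}$ in which they may overlap, which is always finite.

**Definition 3.** *Let $\mathbf Y\in\mathbb R^{N\times N\times K}$ have frontal slices $Y_1,\dots,Y_K$. Its tensor rank $\text{t-rank}(\mathbf Y)$ is the least number of outer products $\boldsymbol a\circ\boldsymbol b\circ\boldsymbol c$ that sum to $\mathbf Y$. The first two entries $r_1,r_2$ of its multilinear rank are the ranks of the unfoldings*

$$Y_{(1)}=\begin{bmatrix}Y_1&\cdots&Y_K\end{bmatrix},\qquad Y_{(2)}=\begin{bmatrix}Y_1^\top&\cdots&Y_K^\top\end{bmatrix}.$$

*If all entries of $\mathbf Y$ lie in $\{0,1\}$, it is called the adjacency tensor of the relations $\Gamma_k=\Gamma(Y_k)$.*

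## 2 On the Rank of Adjacency Tensors

In this section we prove the following result.

**Theorem 1** (Nickel et al. [6]). *Let $\mathbf Y\in\{0,1\}^{N\times N\times K}$ be the adjacency tensor of $\Gamma_1,\dots,\Gamma_K$. Then every $\theta\in\{\text{t-rank}(\mathbf Y),r_1,r_2\}$ satisfies*

$$\sum_{k=1}^K\mathrm{dp}(\Gamma_k)\;\geqslant\;\theta\;\geqslant\;\max_k\,\mathrm{scc}_+(\Gamma_k).$$

We first find a nonsingular submatrix in a single relation and then derive all cases of the theorem from one chain of inequalities.

**Lemma 1.** *Every $Y\in\mathbb R^{N\times N}$ with $s=\mathrm{scc}_+(\Gamma(Y))\geqslant1$ has a nonsingular $s\times s$ submatrix.*

*Proof.* Select one edge $u_i\rightsquigarrow w_i$ inside each nontrivial component. Let $R_i$ be the set of vertices that $u_i$ reaches, and number the edges such that $|R_1|\leqslant\dots\leqslant|R_s|$. Take the rows $u_1,\dots,u_s$ and the columns $w_1,\dots,w_s$ of $Y$, in this order, to form the matrix $T$ with entries $t_{ij}=y_{u_iw_j}$. Its diagonal entries belong to the selected edges and are therefore nonzero.

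Suppose that $t_{ij}\neq0$ with $i\neq j$. Then $u_i\rightsquigarrow w_j$, and $w_j$ reaches $u_j$ within their component. Thus $u_i$ reaches $u_j$, which gives $R_j\subseteq R_i$. As the two vertices lie in different components, $u_j$ cannot also reach $u_i$, so $u_i\in R_i\setminus R_j$. Hence $|R_j|<|R_i|$, and therefore $j<i$. So $T$ is lower triangular with nonzero diagonal, and thus nonsingular. $\square$

*Proof of theorem 1.* It suffices to show for $n=1,2$ that

$$\sum_{k=1}^K\mathrm{dp}(\Gamma_k)\;\geqslant\;\text{t-rank}(\mathbf Y)\;\geqslant\;r_n\;\geqslant\;\max_k\,\mathrm{scc}_+(\Gamma_k).\tag{1}$$

For the first inequality we may assume that the sum is finite. Let $\mathcal P_k$ be a smallest diclique partition of $\Gamma_k$. With $\mathbf 1_S$ the indicator vector of $S$ and $\boldsymbol e_k$ the $k$-th unit vector, we have

$$\mathbf Y=\sum_{k=1}^K\;\sum_{S\times S'\in\mathcal P_k}\mathbf 1_S\circ\mathbf 1_{S'}\circ\boldsymbol e_k,$$

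because entry $(u,w,k)$ on the right counts the dicliques of $\mathcal P_k$ that contain $(u,w)$. This sum has $\sum_k\mathrm{dp}(\Gamma_k)$ terms.

For the second, write $\mathbf Y=\sum_{\ell=1}^r\boldsymbol a_\ell\circ\boldsymbol b_\ell\circ\boldsymbol c_\ell$ with $r=\text{t-rank}(\mathbf Y)$. Each slice is then a linear combination of the matrices $\boldsymbol a_\ell\boldsymbol b_\ell^\top$. So the columns of $Y_{(1)}$ lie in the span of the $r$ vectors $\boldsymbol a_\ell$, and those of $Y_{(2)}$ lie in the span of the $r$ vectors $\boldsymbol b_\ell$.

For the third, take any $k$ with $\mathrm{scc}_+(\Gamma_k)\geqslant1$. By lemma 1, $Y_k$ has a nonsingular submatrix of order $\mathrm{scc}_+(\Gamma_k)$. This submatrix occurs in $Y_{(1)}$, and its transpose occurs in $Y_{(2)}$. $\square$

**Discussion** Beyond the definition of rank as the dimension of the column space, the proof uses two facts of linear algebra: a triangular matrix with nonzero diagonal is nonsingular, and passing to a submatrix cannot increase rank. Lemma 1 takes the place of the normal form, the equivalence of irreducibility and strong connectivity, the Perron-Frobenius theorem, and the eigenvalue count. One could also avoid eigenvalues by keeping the normal form and showing that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Selecting the edges first makes this block inequality unnecessary too, since every block is then a single entry. On the tensor side, the dicliques already form a decomposition of $\mathbf Y$, so neither integer rank nor singular values are needed. Finally, the chain (1) proves the upper bound only for the largest of the three ranks and the lower bound only for the other two.

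The proof also shows that non-negativity plays no role in the lower bound. The last two inequalities in (1) hold, with the same proof, for every real tensor with $\Gamma_k=\Gamma(Y_k)$, and indeed over every field. Counting the nonzero eigenvalues of a slice cannot give this extension. For instance,

$$Y=\begin{bmatrix}1&1\\-1&-1\end{bmatrix}$$

has a strongly connected digraph, but $Y^2=0$, so both of its eigenvalues vanish.

Entries of both signs arise in the additive relational effects model of [6]. That model subtracts weighted observable patterns from the $k$-th relation and fits the residual $E_k$ by $AR_kA^\top$, with latent factors $A\in\mathbb R^{N\times r}$ and an $r\times r$ interaction matrix. Lemma 1 applies to these residuals directly, so an exact fit requires $r\geqslant\max_k\mathrm{scc}_+(\Gamma(E_k))$.

## 3 Concluding Remarks

We gave an elementary proof of the bounds of Nickel, Jiang, and Tresp on the tensor rank and the multilinear rank of adjacency tensors. Both bounds have explicit certificates in the data: each diclique supplies one term of an exact decomposition, and each nontrivial strongly connected component supplies one diagonal entry of a triangular submatrix. The second certificate depends only on the positions of the nonzero entries, so it applies equally to weighted relations and to the residuals of additive models.

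## References

[1] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. "Index coding with side information". *IEEE Transactions on Information Theory* 57.3 (2011), pp. 1479–1494.

[2] F. Barioli, S. M. Fallat, H. T. Hall, D. Hershkowitz, L. Hogben, H. van der Holst, and B. Shader. "On the minimum rank of not necessarily symmetric matrices: a preliminary study". *Electronic Journal of Linear Algebra* 18 (2009), pp. 126–145.

[3] M. C. Golumbic, T. Hirst, and M. Lewenstein. "Uniquely restricted matchings". *Algorithmica* 31 (2001), pp. 139–154.

[4] D. Hershkowitz and H. Schneider. "Ranks of zero patterns and sign patterns". *Linear and Multilinear Algebra* 34 (1993), pp. 3–19.

[5] S. D. Monson, N. J. Pullman, and R. Rees. "A survey of clique and biclique coverings and factorizations of (0,1)-matrices". *Bulletin of the Institute of Combinatorics and its Applications* 14 (1995), pp. 17–86.

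[6] M. Nickel, X. Jiang, and V. Tresp. "Reducing the rank of relational factorization models by including observable patterns". *Advances in Neural Information Processing Systems* 27 (2014), pp. 1179–1187.

[7] M. Trefois and J.-C. Delvenne. "Zero forcing number, constrained matchings and strong structural controllability". arXiv:1405.6222 (2014).
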